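# Universal One-Round Secret-Key Generation and the Limits of Perfect Secrecy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capacity-achieving schemes for multiterminal secret-key generation are either tailored to the source and the participants, or use interaction to adapt to them. We show that neither is necessary when the eavesdropper observes only the public channel. For a fixed number of terminals, finite alphabets, a target rate $R$ and a margin $\epsilon>0$, we construct one scheme in which each terminal publishes a single message computed from its own observations. For every memoryless source, each terminal's key is exactly uniform and exactly independent of all the messages. Every subset of terminals whose own secret-key capacity is at least $R+\epsilon$ recovers its members' keys from their messages alone. The scheme needs no pre-shared seed and has exponentially small error probability and linear complexity, with constants that deteriorate quickly as $\epsilon$ decreases. This determines the one-round secret-key capacity, without helpers, for every family of sources and dropout patterns.

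We then let the eavesdropper observe the source. For two terminals with unlimited interaction, we characterize the finite degraded sources for which perfect secrecy allows a positive rate and, when the legitimate observations have full joint support, those for which it costs nothing.

## I. Introduction

In secret-key generation, terminals that observe correlated data use a public channel to agree on a key hidden from an eavesdropper [2], [3]. When the eavesdropper has no observation of its own, the capacity is known for any number of terminals [4], [5].

Chou, Bloch and Abbe [1] sought explicit schemes that reach capacity and treat reliability and secrecy together. Their polar codes do so for several models, in general with a small pre-shared seed. For binary Markov trees with uniform marginals they obtain more. All terminals apply the same linear transform, their messages reveal essentially the same information about the source, and the leakage is exactly zero. This effect, also used by Ye and Narayan [6], relies on the additive symmetry of the source.

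We show that the effect is available for every memoryless source, through its symmetry under reordering of the samples. Each terminal cuts its sequence into blocks, publishes the blocks in sorted order, and keeps their original order as its key. A sufficiently correlated set of terminals can match its lists to one another, so each member learns the order held by the others. The eavesdropper can match the lists too, but learns nothing about the order, however many lists are published.

Our contributions, all for finite memoryless sources, are the following.

- When the eavesdropper has no side information, one scheme with one round of communication attains any prescribed rate below capacity, simultaneously for all sources and all subsets of terminals (Theorem 2). Secrecy is perfect, no seed is shared beforehand, and the complexity is linear.
- The one-round capacity with unknown statistics and unknown participants, and no helpers, is therefore the smallest of the individual capacities (Corollary 1).
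- For two terminals and an eavesdropper with side information, we bound the capacity under perfect secrecy (Theorem 3). For degraded sources we determine when it vanishes and, if $p_{XY}>0$, when it equals the usual capacity (Theorem 4).

The one-round codes of [4] depend on the source and on the participants, and independent binning can fail completely when the participants are unknown (Example 1). Tyagi and Watanabe [7] give a universal protocol with a growing number of rounds. Theirs adapts the key length to the source, whereas ours fixes it in advance. The seedless polar scheme of [8] concerns two terminals and a known source. Explicit perfectly secret schemes are known for symmetric binary models [1], [6], pairwise independent networks [9], and some hypergraphical sources [10]. To our knowledge, Corollary 1 is new even for weak secrecy and unbounded complexity. Our constants grow at least exponentially in $1/\epsilon$, so the scheme does not compete with polar codes at practical lengths.

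Several ingredients come from earlier work. Extracting exact randomness from the order of samples goes back to von Neumann and Elias [11]. The matching step is a database alignment problem [12], [13], and partitions appear in the analysis of several Gaussian databases in [14]. Positions of published patterns serve as keys in [15], and group symmetry controls leakage in [16]. Masking a small part of the communication with a seed follows [1]. Section IV uses the null-space criterion for perfect privacy [17], [18] and a standard change of measure [19].

Section II fixes the notation. Section III presents and analyzes the universal scheme. Section IV treats side information at the eavesdropper.

## II. Multiterminal Secret-Key Generation

Logarithms are in base 2. We write $\llbracket 1,n\rrbracket\triangleq\{1,\dots,n\}$ and $X^{1:N}\triangleq(X^1,\dots,X^N)$. The Bernoulli distribution, the binary entropy and the divergence are denoted by $\mathcal B(\cdot)$, $H_b$ and $\mathbb D$.

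Let $\mathcal M\triangleq\llbracket 1,m\rrbracket$. A memoryless source on finite alphabets gives $X_j^{1:N}$ to Terminal $j$ and $Z^{1:N}$ to the eavesdropper. The terminals have independent private randomness.

**Definition 1.** In a secret-key generation strategy, the terminals exchange finitely many finite-valued public messages, collectively denoted by $\mathbf F$. Each then outputs an element of a set $\mathcal K$. The key $K$ is the output of one designated terminal, and the rate is $\frac1N\log|\mathcal K|$. We let $\mathbf P_e$ be the probability that some output differs from $K$, and set
$$\mathbf L\triangleq I(K;Z^{1:N}\mathbf F),\qquad \mathbf U\triangleq\log|\mathcal K|-H(K).$$
A rate is achievable if strategies of at least that rate make $\mathbf P_e$, $\mathbf L$ and $\mathbf U$ vanish as $N\to\infty$. A strategy is *perfectly secret* if $\mathbf L=\mathbf U=0$.

Since $K$ is an actual output, a perfectly secret strategy lets its holder encrypt a message with perfect secrecy in Shannon's sense.

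For $\mathcal A\subset\mathcal M$ with $|\mathcal A|\ge2$ and a distribution $p$, define the shared information
$$\mathrm{SI}_p(\mathcal A)\triangleq\min_{\mathcal P}\frac{1}{|\mathcal P|-1}\,\mathbb D\Big(p_{X_{\mathcal A}}\,\Big\|\prod_{\mathcal C\in\mathcal P}p_{X_{\mathcal C}}\Big),$$
where $\mathcal P$ ranges over the partitions of $\mathcal A$ into at least two parts. The divergence equals $\sum_{\mathcal C}H(X_{\mathcal C})-H(X_{\mathcal A})$, so $\mathrm{SI}_p(\mathcal A)$ is continuous in $p$.

**Theorem 1 ([4], [5]).** If $Z$ is constant, the supremum of the rates achievable by the terminals in $\mathcal A$ on their own is $\mathrm{SI}_p(\mathcal A)$.

We use only the converse part of this theorem. We also use the basic two-terminal bound of [2], [3]. Let the observations be $X^{1:N}$ and $Y^{1:N}$, and let $E$ be such that $(X^{1:N},Y^{1:N},E)$ is independent of the private randomness. Then, even if the terminals know $E$,
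$$H(K|\mathbf FE)\le I(X^{1:N};Y^{1:N}|E)+1+\mathbf P_e\log|\mathcal K|.\tag{1}$$

## III. Model 1: One Round with Unknown Statistics and Unknown Participants

### A. Secret-key generation model

In this section $Z$ is constant and every observation lies in $\llbracket 1,q\rrbracket$.

In a *one-round strategy*, Terminal $j$ computes a key $K_j\in\mathcal K$ and a public message $F_j$ from $X_j^{1:N}$ and its private randomness. Some terminals then drop out, leaving a set $\mathcal A$. Each Terminal $i\in\mathcal A$ estimates every $K_j$, $j\in\mathcal A$, from its own data and $(F_h)_{h\in\mathcal A}$. We let $\mathbf P_e(p,\mathcal A)$ be the probability that one of these estimates is wrong.

The eavesdropper hears all of $\mathbf F=(F_h)_{h\in\mathcal M}$, including the messages that the survivors missed. The quantities $\mathbf L$ and $\mathbf U$ are maximized over the keys $K_j$. The keys need not be jointly secret, and only one of them, say $K_{\min\mathcal A}$, is used.

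For a nonempty family $\mathcal S$ of pairs $(p,\mathcal A)$, let $C_1(\mathcal S)$ be the supremum of the rates at which one sequence of one-round strategies makes $\mathbf P_e$, $\mathbf L$ and $\mathbf U$ vanish uniformly over $\mathcal S$.

The difficulty is that every group needs enough communication, while the eavesdropper collects the communication of all groups.

**Example 1.** Let $X_j=S\oplus E_j$, where $S$ is a nonconstant bit, $E_j\sim\mathcal B(b)$, $0<b<1/2$, and these variables are independent. Suppose that any pair may survive, and that the terminals publish independent random bin indices so that in each pair one terminal can recover the other's sequence.

Then $m-1$ terminals must use rates of at least $H(X_1|X_2)>H_b(b)$. By exchangeability, any $r$ of these terminals have conditional entropy at most $r(H_b(b)+\frac1{m-1})$ given the rest of them. For large $m$, the Slepian–Wolf theorem lets the eavesdropper recover all $m-1$ sequences. In contrast, Corollary 1 gives the rate $I(X_1;X_2)$ for every $m$.

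### B. Coding scheme

Fix $R,\epsilon>0$, and set $\delta\triangleq\epsilon/3$ and $t\triangleq R+\delta$.

An *$\ell$-frame* consists of $n\triangleq2^{\lfloor\ell t\rfloor}$ blocks of $\ell$ samples each. Let $B_j(1),\dots,B_j(n)$ be the blocks of Terminal $j$ in a frame. To *sort* the frame, the terminal draws $\pi_j$ uniformly among the permutations of $\llbracket 1,n\rrbracket$ for which the list
$$T_j(a)\triangleq B_j(\pi_j(a)),\qquad a\in\llbracket 1,n\rrbracket,$$
is lexicographically nondecreasing.

A tuple of blocks indexed by $\mathcal A$ is *accepted* if its joint type $Q$ satisfies $\mathrm{SI}_Q(\mathcal A)\ge t+\delta$. To *align* a frame, Terminal $i$ estimates $\pi_j$ as follows. For each $a$, it looks for positions $(a_h)_{h\in\mathcal A}$ with $a_j=a$ such that $(T_h(a_h))_{h\in\mathcal A}$ is accepted. If there is exactly one solution, it sets $\widehat\pi_j(a)\triangleq\pi_i(a_i)$. Otherwise it sets $\widehat\pi_j(a)\triangleq1$.

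Alignment leaves a small fraction of errors, which we remove with expander codes.

**Lemma 1 ([20]).** For every $\gamma\in(0,1)$ there is $\beta(\gamma)>0$ with the following property. For all large $s$, one can construct in polynomial time a binary matrix $\mathbf G$ with $s$ columns, at most $\gamma s$ rows and $O(s)$ nonzero entries, such that any vector $e$ of weight at most $\beta(\gamma)s$ can be recovered from $\mathbf Ge$ in $O(s)$ operations.

The decoder of [20] depends only on the syndrome, and intermediate lengths are obtained by deleting columns.

Syndromes sent in the clear by several terminals could leak information, so we mask them with seeds produced in the same round. The samples are divided into disjoint segments.

- The *key segment* has $\Lambda$ $\ell$-frames. Its permutations are written as $s\triangleq\Lambda n\log n$ bits. We take $\mathbf G$ from Lemma 1 with parameters $(\gamma,s)$.
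- Each of the $m$ *seed segments* has $\Lambda_0$ $\ell_0$-frames, with $n_0\triangleq2^{\lfloor\ell_0t\rfloor}$ blocks per frame. We set $s_0\triangleq\Lambda_0n_0/2$ and take $\mathbf G_0$ with parameters $(1/2,s_0)$.

Fix a maximal linearly independent set of columns of $\mathbf G_0$. Let $\mathcal I$ be a set of other column indices, with as many elements as $\mathbf G$ has rows. The parameters are chosen in Section III-C.

**Algorithm 1: Encoding at Terminal $j$**

1. Sort every frame of every segment, and publish all the lists $T_j$.
2. In seed segment $j$, collect the bits $\mathbb 1\{\pi_j(2a-1)>\pi_j(2a)\}$, $a\in\llbracket 1,n_0/2\rrbracket$, of all frames into $V_j\in\{0,1\}^{s_0}$.
3. Publish $\mathbf G_0V_j$, and set $\widetilde K_j\leftarrow V_j[\mathcal I]$.
4. Let $K_j$ be the sequence of permutations $\pi_j$ of the key segment.
5. Publish $\mathbf GK_j\oplus\widetilde K_j$.

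**Algorithm 2: Estimation of $K_j$ at Terminal $i$, for $i,j\in\mathcal A$**

1. Align the frames of seed segment $j$ to estimate $V_j$.
2. Correct this estimate with $\mathbf G_0V_j$, and extract $\widetilde K_j$.
3. Align the frames of the key segment to estimate $K_j$.
4. Unmask $\mathbf GK_j$ and use it to correct this estimate.

**Theorem 2.** Fix $m$, $q$, $R>0$ and $\epsilon>0$. There is $c>0$ such that, for all large $N$, Algorithms 1 and 2 define a one-round strategy of rate at least $R$ that does not depend on the source. For every distribution $p$ on $\llbracket 1,q\rrbracket^m$, it has the following properties.

(a) Each $K_j$ is uniform and independent of $\mathbf F$.

(b) With probability at least $1-2^{-cN}$, all estimates are correct for all sets $\mathcal A$ with $\mathrm{SI}_p(\mathcal A)\ge R+\epsilon$.

(c) If $H(X_j)\ge R+\epsilon$, then $H(F_j)\le N(H(X_j)-R+\epsilon)$.

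(d) Encoding and decoding take $O(N)$ operations, after a polynomial-time construction.

**Corollary 1.** For every family $\mathcal S$,
$$C_1(\mathcal S)=\inf_{(p,\mathcal A)\in\mathcal S}\mathrm{SI}_p(\mathcal A),$$
and this capacity is achieved with perfect secrecy.

*Proof.* Achievability is Theorem 2. For each $(p,\mathcal A)\in\mathcal S$, a one-round strategy restricts to a strategy for the terminals in $\mathcal A$, so Theorem 1 gives the converse. ∎

Properties (a) and (b) also cover dropouts chosen after the messages are seen, because $K_{j(\mathbf F)}$ is uniform given $\mathbf F$ for any rule $j(\cdot)$.

For a Markov tree, $\mathrm{SI}_p(\mathcal M)$ is the smallest mutual information across an edge [4]. Theorem 2 thus covers the tree model of [1] with arbitrary alphabets, marginals and edge channels. It also covers the broadcast model of [1]: take $\mathcal A=\{1,i\}$ and let each receiver $i$ keep its lists to itself.

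**Remark 1.** The communication rate in (c) is optimal for universal strategies as $\epsilon\to0$. Suppose that $X_j$ takes at most $q-1$ values and $H(X_j)\ge R+\epsilon$. Then any one-round strategies of rate at least $R$ that satisfy (a) and (b) for all $p$ have
$$\liminf_{N\to\infty}\frac{H(F_j)}N\ge\frac{R}{R+\epsilon}H(X_j)-R.$$
See Appendix A.

**Remark 2.** Corollary 1 does not extend to helpers, that is, terminals that communicate but need not learn the key. Appendix A gives two sources, each of capacity $1$, for which no common one-round strategy exceeds rate $1/2$.

### C. Analysis of coding scheme: Proof of Theorem 2

#### 1) Preliminary results

**Lemma 2.** In any frame and for any $j$, the permutation $\pi_j$ is uniform and independent of $(T_h)_{h\in\mathcal M}$.

*Proof.* Fix a permutation $\sigma$. For all $h$ at once, replace $B_h$ by $B_h\circ\sigma$ and $\pi_h$ by $\sigma^{-1}\circ\pi_h$.

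The joint blocks are i.i.d., so their law is unchanged. Given the blocks, the new permutations are independent, and each is uniform among those that sort the corresponding new sequence. The replacement therefore preserves the joint law of all the variables. It also leaves every $T_h$ unchanged.

Hence $((T_h)_h,\pi_j)$ and $((T_h)_h,\sigma^{-1}\circ\pi_j)$ have the same law. Averaging over $\sigma$ proves the lemma. ∎

**Lemma 3.** There is a sequence $\eta_\ell\to0$, depending only on $(m,q,R,\epsilon)$, such that whenever $\mathrm{SI}_p(\mathcal A)\ge R+\epsilon$ and $i,j\in\mathcal A$, the alignment of an $\ell$-frame satisfies
$$\mathbb E\,\big|\{a:\widehat\pi_j(a)\ne\pi_j(a)\}\big|\le\eta_\ell\,n.$$

*Proof.* The map $(a_h)_h\mapsto(u_h)_h\triangleq(\pi_h(a_h))_h$ is a bijection, so we may index tuples by their original positions. Fix $u$. The estimate at $a=\pi_j^{-1}(u)$ is correct unless one of the following events occurs:

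- the true tuple $(B_h(u))_{h\in\mathcal A}$ is not accepted;
- $(B_h(u_h))_{h\in\mathcal A}$ is accepted for some nonconstant $(u_h)_h$ with $u_j=u$.

We have $\mathrm{SI}_p(\mathcal A)\ge t+2\delta$. The first event thus has vanishing probability, uniformly in $p$, by Chebyshev's inequality and the uniform continuity of $Q\mapsto\mathrm{SI}_Q(\mathcal A)$.

For the second event, group together the terminals that have the same index $u_h$. This gives a partition $\mathcal P$ of $\mathcal A$ with $r\ge2$ parts. At most $n^{r-1}$ index tuples with $u_j=u$ induce $\mathcal P$. For each of them, the $\ell$ letters of the tuple are i.i.d. with law $\prod_{\mathcal C\in\mathcal P}p_{X_{\mathcal C}}$.

An accepted type $Q$ satisfies
$$\mathbb D\Big(Q\,\Big\|\prod_{\mathcal C}p_{X_{\mathcal C}}\Big)=\mathbb D\Big(Q\,\Big\|\prod_{\mathcal C}Q_{\mathcal C}\Big)+\sum_{\mathcal C}\mathbb D(Q_{\mathcal C}\|p_{X_{\mathcal C}})\ge(r-1)(t+\delta),$$
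so it occurs with probability at most $2^{-\ell(r-1)(t+\delta)}$ [19]. Since $n\le2^{\ell t}$, a union bound over tuples, types and partitions bounds the probability of the second event by
$$m^m(\ell+1)^{q^m}2^{-\ell\delta}.$$
Summing over $u$ proves the lemma. ∎

#### 2) Parameters and key rate

We choose the constants in the following order.

1. Take $\ell_0$ such that $n_0\ge2$ and $\eta_{\ell_0}\le\beta(1/2)/4$.
2. Take $\gamma$ so small that $\kappa\triangleq4m\ell_0\gamma t$ satisfies $(1+2\kappa)R<R+\delta/2$ and $\kappa(2+\log q)<\epsilon$.
3. Take $\ell$ so large that $\eta_\ell\le\beta(\gamma)/2$, that $\log(n!)\ge n\ell(R+\delta/2)$, and that (2) below holds.

The third choice is possible because $\log(n!)/(n\ell)\to t$. Now set
$$\Lambda\triangleq\Big\lfloor\frac N{(1+2\kappa)n\ell}\Big\rfloor,\qquad\Lambda_0\triangleq\Big\lceil\frac{4\gamma s}{n_0}\Big\rceil.$$
Both grow linearly with $N$. The set $\mathcal I$ exists because $s_0-\operatorname{rank}\mathbf G_0\ge s_0/2\ge\gamma s$.

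The key segment uses $N_1\triangleq\Lambda n\ell$ samples, and $s\le tN_1$. The seed segments together use
$$m\Lambda_0n_0\ell_0\le\kappa N_1+O(1)$$
samples. All segments therefore fit when $N$ is large.

The key takes $(n!)^\Lambda$ values. For large $N$, its rate is at least
$$\frac{R+\delta/2}{1+2\kappa}-o(1)\ge R.$$

#### 3) Reliability

Fix $\mathcal A$ as in (b), and fix $i,j\in\mathcal A$. Within a segment, the fractions of misaligned positions in the frames are i.i.d. and lie in $[0,1]$. We apply Hoeffding's inequality to their average.

In seed segment $j$, the average exceeds $\beta(1/2)/2$ with probability at most $\exp(-\Lambda_0\beta(1/2)^2/8)$. Each misaligned position affects at most one bit of $V_j$. Outside this event, at most $\beta(1/2)s_0$ bits are wrong, and Lemma 1 recovers $V_j$ and $\widetilde K_j$.

In the key segment, the average exceeds $\beta(\gamma)$ with probability at most $\exp(-\Lambda\beta(\gamma)^2/2)$. Each misaligned position affects at most $\log n$ bits of $K_j$. Outside both events, at most $\beta(\gamma)s$ bits are wrong and the syndrome is unmasked correctly, so $K_j$ is recovered.

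A union bound over the at most $2^mm^2$ triples $(\mathcal A,i,j)$ proves (b).

#### 4) Key uniformity and perfect secrecy

Consider seed segment $h$. Exchanging $\pi_h(2a-1)$ and $\pi_h(2a)$ flips exactly one bit of $V_h$. By Lemma 2 and the independence of the frames, $V_h$ is therefore uniform and independent of all the lists of that segment.

The columns of $\mathbf G_0$ outside $\mathcal I$ span its column space. Thus $\mathbf G_0V_h$ is uniform on that space whatever the value of $V_h[\mathcal I]$. It follows that $\widetilde K_h$ is uniform and independent of $\Gamma_h$, where $\Gamma_h$ consists of $\mathbf G_0V_h$ and all the lists of seed segment $h$.

Distinct segments use independent samples and independent randomness. Hence $(\widetilde K_h)_h$ is uniform and independent of the pair formed by $(\Gamma_h)_h$ and all the variables of the key segment. The same then holds for the masked syndromes $(\mathbf GK_h\oplus\widetilde K_h)_h$. Moreover, $(\Gamma_h)_h$ is independent of the key segment.

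Writing $\mathbf T$ for all the lists of the key segment, we obtain
$$H(K_j|\mathbf F)=H(K_j|\mathbf T)=\Lambda\log(n!),$$
where the last equality is Lemma 2. This proves (a).

#### 5) Communication rate

Suppose that $H(X_j)\ge R+\epsilon=t+2\delta$, and consider one frame of the key segment. The pairs $(B_j,\pi_j)$ and $(T_j,\pi_j)$ determine each other, so Lemma 2 gives
$$H(T_j)=n\ell H(X_j)+H(\pi_j|B_j)-\log(n!).$$

Let $P$ be the law of one block, and let $\mu(x)$ be the number of blocks equal to $x$. Using $\mu!\le\mu^\mu$ and Jensen's inequality,
$$\begin{aligned}H(\pi_j|B_j)=\mathbb E\sum_x\log(\mu(x)!)&\le n\,\mathbb E\log\big(1+nP(B_j(1))\big)\\&\le n\big(1+\ell t\;\mathbb P[-\log P(B_j(1))<\ell t]\big).\end{aligned}$$
The variance of $\log p_{X_j}(X_j)$ is bounded in terms of $q$, so the last probability vanishes uniformly in $p$. Hence, for all large $\ell$,
$$H(T_j)\le n\ell(H(X_j)-R).\tag{2}$$

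The seed segments and the masked syndrome add at most $\kappa(2+\log q)N+O(1)$ bits. This proves (c).

#### 6) Complexity

The frames have bounded size, so sorting or aligning one takes a bounded number of operations. Here a uniform draw from a set of bounded size counts as one operation. The remaining steps take linear time by Lemma 1. The set $\mathcal I$ is found once, by Gaussian elimination. This proves (d). ∎

## IV. Model 2: Perfect Secrecy with Side Information at the Eavesdropper

### A. Secret-key generation model

Alice, Bob and Eve now observe the components of a known finite source $p_{XYZ}$, and public interaction is unlimited. Every letter is assumed to have positive marginal probability.

Let $C_{\mathrm{WSK}}$ be the supremum of the achievable rates. Let $C_0$ be the same supremum over perfectly secret strategies, with either Alice or Bob as the designated terminal. The error probability need only vanish asymptotically. For a degraded source $X\to Y\to Z$, it is known that $C_{\mathrm{WSK}}=I(X;Y|Z)$ [2], [3].

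Let $\mathcal L$ be the real span of the functions $(x,y)\mapsto p(z|x,y)$, $z\in\mathcal Z$, on the support of $p_{XY}$. For a degraded source, these are functions of $y$ alone.

### B. The cost of perfect secrecy

**Theorem 3.** Let $\widetilde W$ and $W'$ be channels from $(X,Y)$ to a common finite alphabet, with $\widetilde W(z|\cdot)\in\mathcal L$ for every output $z$. Let $Z'$ be the output of $W'$. Then
$$C_0\le I(X;Y|Z')+\mathbb D(W'\|\widetilde W|p_{XY}).$$

Let $Y^*\triangleq p_{X|Y}(\cdot|Y)$ be the minimal sufficient statistic of $Y$ for $X$. Let $J$ be the maximal common function of $Y$ and $Z$, that is, their connected component in the bipartite support graph of $p_{YZ}$.

**Theorem 4.** Assume that $X\to Y\to Z$.

(a) $C_0=0$ if and only if every function of $Y^*$ belongs to $\mathcal L$.

(b) If $p_{XY}$ has full support, then $C_0=C_{\mathrm{WSK}}$ if and only if $X\to J\to Z$.

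In particular, $C_0=0$ whenever $p_{Z|Y}$ is an invertible matrix. This includes the cascade of binary symmetric channels in [1, Example 1], however noisy Eve's channel is, unless its crossover probability is exactly $1/2$.

The next result gives an exact value strictly between the two extremes. It parallels the code of Shannon and the bound of Lovász for the pentagon [21], although here errors are allowed.

**Corollary 2.** Let $X=Y$ be uniform on $\mathbb Z_5$, and let $Z=X+E$, where $E$ is independent of $X$ and
$$p_E(e)=\tfrac15\big(1+\lambda\cos(2\pi e/5)\big),\qquad0<\lambda\le1.$$
Then $C_0=\frac12\log5$, whereas $C_{\mathrm{WSK}}=H(E)\to\log5$ as $\lambda\to0$.

Without degradedness, we have the following partial criterion.

**Proposition 1.** Fix alphabets with $|\mathcal X|,|\mathcal Y|\ge2$. For Lebesgue-almost every $p_{XYZ}$,

- $C_0>0$ if $|\mathcal Z|<\max(|\mathcal X|,|\mathcal Y|)$;
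- $C_0=0$ if $|\mathcal Z|\ge|\mathcal X|+|\mathcal Y|-1$.

Corollary 2 and Proposition 1 are proved in Appendix B.

### C. Analysis: Proofs of Theorems 3 and 4

#### 1) Upper bound

Every strategy satisfies $(K,\mathbf F)\to(X^{1:N},Y^{1:N})\to Z^{1:N}$. Perfect secrecy therefore implies, for all $k$ and $f$,
$$\mathbb E\Big[\big(\mathbb 1\{K=k\}-|\mathcal K|^{-1}\big)\,\mathbb 1\{\mathbf F=f\}\,g(X^{1:N},Y^{1:N})\Big]=0\tag{3}$$
whenever $g=p(z^{1:N}|\cdot)$. By linearity, (3) holds for all $g\in\mathcal L^{\otimes N}$. The strategy is thus also perfectly secret against the memoryless channel $\widetilde W$.

Run the strategy against $W'$ and against $\widetilde W$. Let $P'$ and $\widetilde P$ be the resulting laws of the key, the transcript and Eve's sequence. Data processing and the chain rule give
$$N\,\mathbb D(W'\|\widetilde W|p_{XY})\ge\mathbb D(P'\|\widetilde P)\ge\log|\mathcal K|-H(K|\mathbf FZ'^{\,1:N}).$$
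The second inequality holds because, under $\widetilde P$, the key is uniform given the other two variables. Applying (1) with $E=Z'^{\,1:N}$ proves Theorem 3. ∎

#### 2) Positivity

If every function of $Y^*$ lies in $\mathcal L$, let both $\widetilde W$ and $W'$ output $Y^*$. Theorem 3 gives $C_0\le I(X;Y|Y^*)=0$.

Conversely, suppose that some function of $Y^*$ is not in $\mathcal L$. Choose $a:\mathcal X\to(0,1)$ such that
$$g(y)\triangleq\sum_xa(x)p(x|y)$$
separates the values of $Y^*$. This excludes only finitely many hyperplanes.

Cauchy matrices are nonsingular, so the functions $1/(g+\tau)$, $\tau>0$, span all functions of $Y^*$. One of them is therefore outside $\mathcal L$. Replacing $a$ by $(a+\tau)/(1+\tau)$, we may assume that $1/g\notin\mathcal L$. There is then $u:\mathcal Y\to\mathbb R$ with
$$\sum_yu(y)p(z|y)=0\ \text{ for all }z,\qquad\sum_y\frac{u(y)}{g(y)}\ne0.$$
Scale $u$ so that $|u|\le p_Yg$.

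For each sample, Alice publishes a bit $V\sim\mathcal B(a(X))$. Bob then draws $U\in\{-1,1\}$ with conditional mean $Vu(Y)/(p_Y(Y)g(Y))$. For all $v$ and $z$, degradedness gives
$$\mathbb E[U\,\mathbb 1\{V=v,Z=z\}]=v\sum_yu(y)p(z|y)=0.$$
Thus $U$ is uniform and independent of $(V,Z)$. On the other hand,
$$\mathbb E\Big[\frac{UV}{a(X)}\Big]=\sum_y\frac{u(y)}{g(y)}\ne0,$$
so $I(U;XV)>0$.

Apply Theorem 2 to the observations $U$ and $(X,V)$, and publish only Bob's message. His key and message depend only on $U^{1:N}$ and fresh randomness, so they are jointly independent of $(V^{1:N},Z^{1:N})$. Hence $C_0\ge I(U;XV)>0$, which proves Theorem 4(a). ∎

#### 3) Equality with the secret-key capacity

Suppose that $X\to J\to Z$. Then
$$C_{\mathrm{WSK}}=I(X;Y)-I(X;J)=I(X;Y|J).$$

Bob publishes $J^{1:N}$, which Eve already knows. Fix a small $\xi>0$. For each value $j$ with $I(X;Y|J=j)>0$, the terminals apply Theorem 2 to the first $\lfloor N(p_J(j)-\xi)\rfloor$ samples with $J=j$, and only Alice publishes her message. If some class has too few samples, an event of vanishing probability, Alice outputs a fresh uniform key and sends nothing.

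Alice's key is uniform and independent of her messages and $J^{1:N}$. Given $J^{1:N}$, all her variables are independent of $Z^{1:N}$. Secrecy is therefore perfect, and the rate can be made arbitrarily close to $I(X;Y|J)$.

Now suppose that $p_{XY}>0$ and that $X\to J\to Z$ fails. Then $z\mapsto p_{X|Z}(\cdot|z)$ is not constant on some connected component. Consequently, there are $x_0,y_0,z_0,z_1$ with
$$p(z_0|y_0)>0,\qquad p(z_1|y_0)>0,\qquad p(x_0|z_0)<p(x_0|z_1).$$

Take $\widetilde W=p_{Z|XY}$. Obtain $W'$ from it by moving mass $\tau$ from $z_0$ to $z_1$ at the input $(x_0,y_0)$. Both modified entries are positive, so the divergence in Theorem 3 is $O(\tau^2)$.

At a positive entry, the derivative of $I(X;Y|Z)$ with respect to $p(x,y,z)$ is $\log\frac{p(x|y,z)}{p(x|z)}$, and here $p(x|y,z)=p(x|y)$. Theorem 3 therefore gives
$$C_0\le I(X;Y|Z)+\tau\,p(x_0,y_0)\log\frac{p(x_0|z_0)}{p(x_0|z_1)}+O(\tau^2).$$
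For small $\tau>0$, this is strictly less than $C_{\mathrm{WSK}}$, which proves Theorem 4(b). ∎

## V. Conclusion

When the eavesdropper sees only the public discussion and there are no helpers, one round of sorted lists attains the secret-key capacity with perfect secrecy. Given a target rate, the terminals need to know neither the source nor which of them will remain. Side information changes the picture: for degraded sources with $p_{XY}>0$, exact secrecy has a positive cost unless everything Eve knows about $X$ is contained in a function she shares with Bob.

We leave open whether Theorem 2 holds with a blocklength polynomial in $1/\epsilon$, and what the value of $C_0$ is for general sources.

## Appendix A: Proofs for Model 1

### A. Proof of Remark 1

Write $X=X_j$. Let another terminal observe $Y$, which equals $X$ with probability $\theta\triangleq(R+\epsilon)/H(X)$ and is erased otherwise. Then $I(X;Y)=R+\epsilon$, so this terminal recovers $K_j$ from $Y^{1:N}$, $F_j$ and independent randomness.

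Let $U\triangleq(K_j,F_j)$, and let $\mathcal E$ be the set of unerased positions. The samples are independent, so revealing more of the past can only increase each term in the chain rule. Thus
$$I(U;Y^{1:N})\le\mathbb E\sum_{i\in\mathcal E}I(U;X^i|X^{1:i-1})=\theta\,I(U;X^{1:N}).$$

With $\nu\triangleq\log|\mathcal K|\ge NR$, property (a) and Fano's inequality give
$$I(U;Y^{1:N})\ge\nu-o(\nu),\qquad I(U;X^{1:N})-I(U;Y^{1:N})\le H(U|Y^{1:N})\le H(F_j)+o(\nu).$$
Hence $H(F_j)\ge(1/\theta-1)\nu-o(\nu)$. The claim follows because $H(F_j)$ depends only on the marginal of $X_j$. ∎

### B. Proof of Remark 2

Let Terminal 3 be the helper. In the first source, $X_1$ and $X_2$ are independent uniform bits and $X_3=X_1\oplus X_2$. In the second, $X_1=X_2=X_3$ is a uniform bit. Each has capacity $1$: the helper reveals everything in the first case and nothing in the second.

In a common one-round strategy, $\iota\triangleq I(X_3^{1:N};F_3)$ is the same for both sources. The quantity $I(X_1^{1:N};X_2^{1:N}|F_3)$ is at most $\iota$ for the first source and equals $N-\iota$ for the second. By (1) with $E=F_3$, the common rate is at most $1/2$. ∎

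## Appendix B: Proofs for Model 2

### A. Proof of Corollary 2

The space $\mathcal L$ is spanned by $1$, $\cos(2\pi x/5)$ and $\sin(2\pi x/5)$. It therefore contains the likelihoods of
$$\widetilde W(z|x)\triangleq\frac15\Big(1+\frac{\cos(2\pi(z-x)/5)}{\cos(\pi/5)}\Big).$$
This is a channel because $\cos(4\pi/5)=-\cos(\pi/5)$, and it satisfies $\widetilde W(x|x)=1/\sqrt5$. Theorem 3 with $Z'=X$ gives $C_0\le\frac12\log5$.

For achievability, use one key symbol $X^1+2X^2$ per pair of samples. The Fourier transform of $p_E$ vanishes at $\pm2$. For every $k\ne0$ in $\mathbb Z_5$, one of $k$ and $2k$ equals $\pm2$, so $E^1+2E^2$ is uniform. Since $E$ is independent of $Z$, the key symbol is uniform given $(Z^1,Z^2)$. ∎

### B. Proof of Proposition 1

For the first claim, assume by symmetry that $|\mathcal Z|<|\mathcal X|$, and fix $y_0$. For almost every source, the $|\mathcal Z|+1$ vectors $p_{XZ}(\cdot,z)$ and $p_{XY}(\cdot,y_0)$ are linearly independent. Choose $u:\mathcal X\to[-1,1]$ orthogonal to the first $|\mathcal Z|$ vectors but not to the last.

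Alice draws $U\in\{-1,1\}$ with conditional mean $u(X)$. Then $U$ is independent of $Z$ but not of $Y$. As in Section IV-C2, $C_0\ge I(U;Y)>0$.

The second claim uses a genericity argument similar to that of [22]. For each $N$, consider the complex arrays $p(x,y,z)$ for which some nonzero complex vectors $d$ and $b$ satisfy
$$\sum_{x^{1:N},\,y^{1:N}}d(x^{1:N})\,b(y^{1:N})\prod_{i=1}^Np(x^i,y^i,z^i)=0\quad\text{for all }z^{1:N}.\tag{4}$$
These arrays form an algebraic cone, because projection along projective spaces is a closed map.

Label each alphabet by consecutive integers starting from $0$, and take $p=\mathbb 1\{z=x+y\}$. The sums in (4) are then the coefficients of a product of two nonzero polynomials in $N$ variables, so they cannot all vanish. The cone is therefore proper. Hence, for almost every source, (4) has no solution with $d,b\ne0$ for any $N$.

Fix such a source and a perfectly secret strategy. Suppose that Alice holds the key; the other case is symmetric. Since the terminals' randomness is independent,
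$$\mathbb P[K=k,\mathbf F=f\,|\,x^{1:N},y^{1:N}]=a_{k,f}(x^{1:N})\,b_f(y^{1:N})$$
for some nonnegative functions $a_{k,f}$ and $b_f$.

Perfect secrecy gives (4) with $d=a_{k,f}-a_{k',f}$ and $b=b_f$. So $a_{k,f}$ does not depend on $k$ whenever $b_f\ne0$. The key is then uniform given Bob's entire view, and $\mathbf P_e=1-1/|\mathcal K|$. Thus $C_0=0$. ∎
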